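# A query complexity threshold for quasiconcavity in quasi-saddle point and bilevel problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin and Hsu proved the existence of quasi-saddle points for payoffs that are affine in the first variable and quasiconcave in the second. We determine, up to an absolute constant, how far quasiconcavity can be relaxed before approximate first-order solutions become hard to find. The first variable is a scalar, the second ranges over a bounded cylinder in $\mathbb R^m$, the payoff is smooth and normalized, and only oracle queries are counted. If quasiconcavity fails by at most $\eta/2$ and the constraint maps are known and $1$-Lipschitz, then an $\eta$-solution can be found with $O(\eta^{-3})$ queries, for every $m$. There are absolute constants $c,C>0$ such that, if it may fail by $C\eta$, then for $m\ge5$ and $\eta\le c$ every randomized algorithm needs $(c/\eta)^{(m-4)/4}$ queries. This holds even when the only coupling constraint is one linear inequality. We obtain the same threshold for first-order feasibility in bilevel problems.

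**Keywords** Quasi-equilibrium problem · Quasi-saddle point problem · Bilevel problem · Quasiconcavity · Query complexity

## 1 Introduction

Let $X$ and $Y$ be compact convex subsets of Euclidean spaces. Let $S:X\times Y\multimap X$ and $T:X\multimap Y$ be continuous multivalued maps with nonempty closed convex values. Let $f,g:X\times Y\to\mathbb R$ be continuous, with $f$ affine in its first argument. We consider the simultaneous quasi-equilibrium problem

**(QEP)** Find $(x,y)$ with $x\in S(x,y)$ and $y\in T(x)$ such that
$$f(x,y)\le f(u,y)\quad\forall u\in S(x,y),\qquad g(x,y)\ge g(x,v)\quad\forall v\in T(x).$$

For $g=f$ this is the quasi-saddle point problem (QSPP). For $f=0$ it is the feasibility problem of a bilevel program. Lin and Hsu [11] proved existence theorems for systems of vector problems of this kind. In the present case their hypothesis is that $g(x,\cdot)$ is quasiconcave (see [11, Theorems 4.1 and 4.2, Corollary 5.3]).

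For smooth data one can drop quasiconcavity if one asks only for first-order optimality of $y$. Suppose that $f,g$ and their gradients are bounded by $1$ and that the gradients are $1$-Lipschitz. For $y\in T(x)$, put
$$G(x,y)=\max_{v\in T(x)}\Big\{\langle\nabla_yg(x,y),v-y\rangle-\tfrac12|v-y|^2\Big\}\ \ge0 .\tag{1}$$

**(QEP$_\eta$)** Find $(x,y)$ with $x\in S(x,y)$ and $y\in T(x)$ such that
$$f(x,y)\le f(u,y)+\eta\quad\forall u\in S(x,y),\qquad G(x,y)\le\eta .$$

We call such a pair an *$\eta$-solution*. Every solution of (QEP) is an $\eta$-solution, and $\eta$-solutions exist without any concavity of $g$. So existence alone does not show what the hypothesis of [11] is worth. We measure its worth by the number of queries needed to find an $\eta$-solution.

Let $X=[-1,1]$ and $Y=[-1,1]\times\mathbb B^{m-1}$, where $\mathbb B^k$ is the closed unit ball of $\mathbb R^k$. Suppose that the quasiconcavity inequality for $g(x,\cdot)$ holds up to an additive error $\delta$. We prove the following for $0<\eta\le1$, with absolute constants $c,C>0$.

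1. If $\delta<\eta$ and $T$ is $1$-Lipschitz, then $O((\eta-\delta)^{-3})$ queries suffice, uniformly in $m$ (Theorem 3.1).
2. If $\delta\ge C\eta$, $m\ge5$ and $\eta\le c$, then (QSPP) needs $(c/\eta)^{(m-4)/4}$ queries, already for $S\equiv X$ and $T(x)=\{y\in Y:y_1\le x\}$. For fixed $m$ and $\eta\to0$ it needs $\Omega(\eta^{-(m-3)/2})$ queries (Theorem 4.1). Exhaustive search uses at most $(100/\eta)^{(m+1)/2}$ (Theorem 3.2).
3. The lower bounds in item 2 also hold for bilevel feasibility with the single coupling constraint $x=y_1$ (Theorem 5.1).
4. If $\delta$ is unrestricted, $m\ge5$ and $\eta\le c$, then (QSPP) needs $(c/\eta)^{(m-4)/8}$ queries when the inequality $y_1\le x$ constrains both players (Theorem 4.2).

Thus the complexity passes from dimension-free to $\eta^{-\Theta(m)}$, for small $\eta$, while $\delta/\eta$ changes by a constant factor.

Exponential query lower bounds for fixed points go back to Hirsch, Papadimitriou and Vavasis [9]. Randomized and Euclidean versions of their construction appear in [2, 5, 13]. Daskalakis, Skoulakis and Zampetakis [7] proved such a bound for min-max problems with joint constraints. Bernasconi et al. [3] proved PPAD-hardness for quadratic-linear payoffs with joint constraints, and [4] gives an exponential query bound for nonconvex-nonconcave payoffs on a product of cubes. In the hard instances of [3, 4, 7] the dimensions of *both* players grow.

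Hardness results are also known for two scalar players [10, 15], but there a grid search takes only polynomially many queries in the inverse accuracy. For linear bilevel programs with one upper-level variable, global optimization is NP-hard [14]. In the other direction, min-max problems with fixed constraints and a payoff that is affine for one player have polynomial complexity [8, 12]. To our knowledge, no lower bound exponential in the dimension was known for first-order solutions when one player has a single variable. Our bound holds at constant accuracy, with a payoff that is affine in that variable.

The usual reduction from fixed points makes one player copy the other and uses the payoff $\langle x-y,F(y)\rangle$ to encode a vector field $F$ (see [3]). It needs one variable for each coordinate of $F$. One scalar encodes only a field of the form $\nabla U+p\nabla Q$, known in fluid mechanics as a Clebsch representation [6]. The Jacobian of such a field is symmetric up to a term of rank one. Our main step, Theorem 3.3, shows that the hidden path construction of [9] can be carried out within this class, with constants independent of the dimension.

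## 2 Preliminaries

All norms are Euclidean or the induced operator norms. Throughout, $X=[-1,1]^n$ and $Y=[-1,1]\times\mathbb B^{m-1}$, and we write $y=(t,z)$. We have $n=1$ except in Theorem 3.1. The maps $S,T$ are as in Sect. 1, and $0<\eta\le1$.

**Definition 2.1** A $C^1$ function $g:X\times Y\to\mathbb R$ is *normalized* if $|g|\le1$, $|\nabla g|\le1$ and $\nabla g$ is $1$-Lipschitz. It is *$\delta$-quasiconcave in $y$* if
$$g(x,\lambda y+(1-\lambda)y')\ge\min\{g(x,y),g(x,y')\}-\delta$$
for all $x\in X$, $y,y'\in Y$ and $\lambda\in[0,1]$.

We always assume that $f,g$ are normalized and that $f$ is affine in $x$. If $v$ attains the maximum in (1), then Taylor's formula gives
$$g(x,v)\ge g(x,y)+G(x,y).\tag{2}$$

**Definition 2.2** An *algorithm* knows $S$, $T$ and the numerical parameters, and learns about $f,g$ only through queries. A query at $(x,y)$ returns their values and gradients there. Computation between queries is free. A randomized algorithm must succeed with probability at least $2/3$ on every instance.

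Our upper bounds are deterministic. Our lower bounds hold even if a query returns the germs of $f$ and $g$, and hence all their derivatives.

We fix once and for all a rounded right angle. This is a convex $C^\infty$ curve $\gamma$ in $\mathbb R^2$ which runs along the negative first axis up to $(-\ell,0)$, turns inside the triangle with vertices $(-\ell,0),(0,0),(0,\ell)$, and leaves along the positive second axis from $(0,\ell)$. After a dilation we may assume that $\ell\ge10$, that the curvature is at most $1/12$, and that $\gamma$ has a tubular neighbourhood of radius $7$. Put $D=10\ell$.

**Definition 2.3** A *track* in $\mathbb R^k$ is a finite directed graph with straight edges which is a disjoint union of one nontrivial directed path starting at $0$ and possibly some directed cycles, and which satisfies:

(a) every edge has length at least $D$;

(b) consecutive edges are orthogonal or have the same direction;

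(c) edges without a common vertex are at distance at least $D$.

The last vertex of the path is the *end*. In the problem $\mathrm{TP}(k,R)$, an unknown track lies in $R\,\mathbb B^k$. A query at a point returns the directed edges meeting the open ball of radius $D/2$ about it. The task is to output a point within distance $8$ of the end.

The following theorem is the standard combination of Berge's maximum theorem and Kakutani's fixed point theorem.

**Theorem 2.1** (see [1]) *Let $Z\subset\mathbb R^k$ be nonempty, compact and convex. Let $A:Z\multimap Z$ be continuous with nonempty closed convex values, and let $L:Z\to\mathbb R^k$ be continuous. Then some $\bar z\in A(\bar z)$ minimizes $\langle L(\bar z),\cdot\rangle$ over $A(\bar z)$. If $L=0$, upper semicontinuity of $A$ suffices.*

**Theorem 2.2** [5, Theorems 2.6 and 3.1] *Fix $k\ge2$. Consider directed subgraphs of the grid $\{1,\dots,J\}^k$, with no pair of opposite edges, whose edges form one path and disjoint cycles. The start of the path is given, and a query returns the predecessor and successor of a vertex. A randomized algorithm that always finds the end of the path needs $\Omega(J^{k-1})$ expected queries in the worst case.*

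The next lemma adapts standard arguments to tracks. The use of a code to separate the edges follows [13].

**Lemma 2.1** *Let $k\ge3$. A randomized algorithm for $\mathrm{TP}(k,R)$ needs*

(i) *at least $(R/(40D))^{(k-2)/2}$ queries if $R\ge40D$;*

(ii) *$\Omega(R^{k-1})$ queries if $k$ is fixed and $R\to\infty$.*

*Proof* (i) Put $k'=\lfloor(k-1)/2\rfloor$. Let $\mathcal A$ be a maximal $D$-separated subset of $\frac R2\mathbb B^{k'}$ containing $0$. A volume comparison gives $|\mathcal A|=J+1\ge(R/(2D))^{k'}\ge20$. Order $\mathcal A$ as $a_0=0,a_1,\dots,a_J$. In $\mathbb R^{k'}\times\mathbb R^{k'}\times\mathbb R\subset\mathbb R^k$, concatenate for $0\le j<J$ the paths
$$(a_j,a_j,0)\to(a_j,a_{j+1},0)\to(a_j,a_{j+1},D)\to(a_{j+1},a_{j+1},D)\to(a_{j+1},a_{j+1},0).$$
Call these four edges $E_j^1,\dots,E_j^4$. They lie in $R\,\mathbb B^k$ and satisfy (a) and (b).

We check (c). Edges of types 1 and 3 differ by $D$ in the last coordinate. On an edge of type 1, 2 or 4 the first block is a constant in $\mathcal A$. The edges on which it equals $a_j$ are the consecutive edges $E^4_{j-1},E_j^1,E_j^2$, and the outer two differ by at least $D$ in the second block. Likewise, on an edge of type 2, 3 or 4 the second block is a constant in $\mathcal A$. It equals $a_{j+1}$ on $E_j^2,E_j^3,E_j^4$, and the outer two differ by at least $D$ in the first block. This proves (c).

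An open ball of radius $D/2$ contains at most one point of $\mathcal A$. So a track query can be answered from the predecessors and successors of at most two points of $\mathcal A$. Call a request for the two neighbours of one point a *list query*. A correct output identifies $a_J$, and we count the output as one more list query.

Choose the order uniformly at random and fix the random choices of the algorithm. Suppose that $i$ list queries have been made and none was $a_J$. The revealed links split $\mathcal A$ into the chain starting at $0$ and at least $J-2i$ other chains. Conditionally on the answers, all orders of these other chains are equally likely. Hence, for $i\le J/4$, the next query is $a_J$ with probability at most $2/J$. So $J/4$ list queries succeed with probability at most $1/2$. The number $q$ of track queries therefore satisfies $2q+1>J/4$, which gives
$$q\ge\tfrac1{16}(R/(2D))^{k'}\ge(R/(40D))^{(k-2)/2}.$$

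(ii) Take a graph from Theorem 2.2 with $J=\lfloor R/(D\sqrt k)\rfloor$, move its start to $0$, and dilate it by $D$. The result is a track in $R\,\mathbb B^k$. A track query costs a number of grid queries bounded in terms of $k$. A proposed end can be checked with one grid query. So repetition turns an algorithm with success probability $2/3$ into one that always succeeds, at a constant factor in expected cost. Theorem 2.2 now applies. □

## 3 The complexity results for simultaneous quasi-equilibrium problems

We first show that approximate quasiconcavity removes all dependence on $m$.

**Theorem 3.1** *Let $n\ge1$ and $\kappa=\lceil\log_2(n+1)\rceil$. Suppose that*

(i) *$T$ is $1$-Lipschitz in the Hausdorff metric;*

(ii) *$g$ is $\delta$-quasiconcave in $y$, and $\omega:=\eta-\kappa\delta>0$.*

*Then an $\eta$-solution can be found with at most $C_n\omega^{-2n-1}$ queries, where $C_n$ depends only on $n$.*

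*Proof* Implied constants in this proof depend only on $n$. Splitting a convex combination into two halves $\kappa$ times shows that the value of $g(x,\cdot)$ at a convex combination of $n+1$ points is at least its least value at those points minus $\kappa\delta$.

Put $h=\omega/(8\sqrt n)$. Take a standard grid triangulation of $X$ with simplices of diameter at most $h$. It has $O(h^{-n})$ vertices $x_j$, each lying in $O(1)$ simplices. Let $\lambda_j(x)$ be the barycentric coordinates, and let $\Pi_x$ be the metric projection onto $T(x)$.

The algorithm maintains points $y_j\in T(x_j)$, initially arbitrary, and the values $g_j=g(x_j,y_j)$. Define
$$y(x)=\sum_j\lambda_j(x)\,\Pi_xy_j\in T(x).$$
This map is continuous. If $\lambda_j(x)>0$, then $|x-x_j|\le h$ and $|\Pi_xy_j-y_j|\le h$. Hence
$$g(x,y(x))\ge\min\{g_j:\lambda_j(x)>0\}-2h-\kappa\delta .\tag{3}$$

The vector $L(y)=\nabla_xf(x,y)$ does not depend on $x$ and is $1$-Lipschitz in $y$. For each simplex, query $L$ on an $h$-net of the convex hull of the corresponding points $y_j$. This hull has dimension at most $n$ and diameter at most $3$, so $O(h^{-n})$ points suffice. Every $y(x)$ is within $2h$ of a net point. Average the values $L(w)$ at the net points with weights proportional to $(3h-|y(x)-w|)_+$. This gives a known continuous map $\tilde L$ on $X$ with $|\tilde L(x)-L(y(x))|\le3h$.

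By Theorem 2.1, some $\bar x\in S(\bar x,y(\bar x))$ minimizes $\langle\tilde L(\bar x),\cdot\rangle$ over that set. Finding it requires no further query. With $\bar y=y(\bar x)$, we have
$$f(\bar x,\bar y)-f(u,\bar y)\le3h\cdot2\sqrt n\le\eta\qquad\forall u\in S(\bar x,\bar y).$$

Query $(\bar x,\bar y)$, and stop if $G(\bar x,\bar y)\le\eta$. Otherwise let $v$ attain the maximum in (1), and let $j$ attain the minimum in (3) at $\bar x$. By (2) and (3),
$$g(x_j,\Pi_{x_j}v)\ge g(\bar x,v)-2h>g_j+\omega-4h\ge g_j+\omega/2 .$$
Replace $y_j$ by $\Pi_{x_j}v$, renew $g_j$ and the nets of the simplices containing $x_j$, and repeat.

Since $|g|\le1$, each vertex is updated at most $4/\omega$ times. There are therefore $O(\omega^{-n-1})$ rounds, each costing $O(\omega^{-n})$ queries. The initialization costs $O(\omega^{-2n})$ queries. □

For comparison we record the cost of exhaustive search.

**Theorem 3.2** *Let $n=1$. Without any concavity assumption on $g$, an $\eta$-solution exists and can be found with at most $(100/\eta)^{(m+1)/2}$ queries.*

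*Proof* Put $h=\sqrt\eta/2$ and query a maximal $h$-separated subset of $X\times Y\subset\sqrt3\,\mathbb B^{m+1}$. It has at most $(5/h)^{m+1}$ points $w$. Use weights proportional to $(2h-|(x,y)-w|)_+$ to average the vectors $\nabla_yg(w)$, and also the first-order Taylor polynomials of $f$ at the points $w$. This gives known continuous maps $H$ and $\tilde f$ with
$$|H-\nabla_yg|\le2h,\qquad|\tilde f-f|\le2h^2.$$
Then $\tilde L(y)=\frac12(\tilde f(1,y)-\tilde f(-1,y))$ is within $2h^2$ of $\partial_xf$.

Apply Theorem 2.1 to $S\times T$ and $(\tilde L,-H)$. At the resulting pair, $f(x,y)-f(u,y)\le4h^2=\eta$ for all $u\in S(x,y)$, and $G(x,y)\le\max_{s\ge0}(2hs-s^2/2)\le\eta$. □

The next theorem is the basis of all our lower bounds. Write points of $\mathbb R\times\mathbb R^k$ as $w=(w_0,w')$, let $e_0=(1,0)$, and put
$$\Phi(w)=\sqrt{1+|w|^2}.$$
Then $\Phi$ is convex, $\nabla\Phi=w/\Phi$, and $\|\nabla^2\Phi\|\le1$.

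**Theorem 3.3** *There is an absolute constant $K\ge1$ with the following property. Let $R\ge D$. To every track in $R\,\mathbb B^k$, with end $a$, one can assign $C^\infty$ functions $p,P,Q$ on $\mathbb R^{k+1}$ such that*

(i) *they vanish for $|w|\ge3R$, they and their first two derivatives are bounded by $K$, and $|p|\le1$;*

(ii) *their germs at $w$ are determined by the answer to the track query at $w'$;*

(iii) *the field*
$$V=\nabla(P-\Phi)+p\,\nabla Q$$
*satisfies $|V(w)|\ge1/2$ whenever $|w-(2R,a)|>8$.*

*Proof* *Step 1: the tube.* Place the track in the hyperplane $w_0=2R$ and prepend an *initial edge* from $-De_0$ to $2Re_0$. By (a)–(c), each vertex of a track is at distance at least $D$ from every edge not containing it. Hence (a)–(c) hold for the enlarged graph. Round every right angle with a copy of the curved part of $\gamma$. The result is a smooth oriented curve $\Gamma$, possibly disconnected, with two endpoints. Its unit tangent $e$ satisfies
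$$\langle e,e_0\rangle\ge0 .\tag{4}$$

Any two edges meeting an open ball of radius $D/2=5\ell$ share a vertex, by (c). There are no triangles, by (b). So the ball meets at most two edges, and they are consecutive. Each rounding stays within $\ell$ of its vertex. Therefore, inside the concentric open ball of radius $4\ell$, the curve $\Gamma$ is contained in a line or in an isometric copy of $\gamma$.

It follows that
$$\mathcal N=\{u+\nu:\ u\in\Gamma\text{ not an endpoint},\ \nu\perp e(u),\ |\nu|<6\}$$
is open, and that each $w\in\mathcal N$ has a unique such representation. We call $u$ the *foot* of $w$ and put $\rho=|\nu|$. Functions on $\Gamma$ are extended to $\mathcal N$ through the foot.

Let $s$ be a local arclength parameter. Near a copy of $\gamma$, split the space into the plane of $\gamma$ and its orthogonal complement. Then $s$ depends only on the planar component. Moreover, $\rho^2$ is the squared planar distance to $\gamma$ plus the squared norm of the other component. So the first two derivatives of $s$ and $\rho^2$ are bounded on $\mathcal N$ by absolute constants. The curvature bound gives
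$$\nabla s=|\nabla s|\,e,\qquad|\nabla s|\ge\frac1{1+6/12}=\frac23 .\tag{5}$$
Also $\nabla\rho=\nu/\rho\perp e$ where $\rho>0$.

*Step 2: a locally determined phase.* Cut $\Gamma$ at the two points of each edge that are at distance $\ell$ from its ends. Each resulting piece has length $\Lambda\ge10$. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. On a piece parametrized by $s\in[0,\Lambda]$, put
$$\sigma(s)=s+\Lambda'\chi(s),$$
where $\Lambda'\in[0,2\pi)$ is chosen so that $\Lambda+\Lambda'\in2\pi\mathbb Z$. These functions fit together to a smooth map $\sigma:\Gamma\to\mathbb R/2\pi\mathbb Z$. It satisfies $\sigma'\ge1$, and $\sigma',\sigma''$ are bounded by absolute constants.

Define a cutoff $\theta:\Gamma\to[0,1]$ as follows. At $se_0$ with $s\le-2$, let $\theta=\chi(s+4)$. At a point of $\Gamma$ at distance $d\le2$ from $(2R,a)$, let $\theta=\chi(d)$. Elsewhere let $\theta=1$.

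*Step 3: the functions.* Fix smooth functions $\alpha,\beta,W$ on $[0,\infty)$ such that

- $0\le\alpha\le1$, $\alpha=1$ on $[0,1]$, and $\alpha=0$ on $[2,\infty)$;
- $0\le\beta\le1$, $\beta=1$ on $[3,4]$, and $\beta=0$ outside $[5/2,5]$;
- $W$ is nonincreasing and constant near $0$, $W'\le-2$ on $[1,3]$, and $W=0$ on $[4,\infty)$.

Evaluate them at $\rho$ and define, on $\mathcal N$,
$$p=\theta(\alpha+\beta)\cos\sigma,\quad q=\theta(\alpha-\beta)\sin\sigma,\quad P=\theta W-3pq,\quad Q=6q .$$
These functions are smooth and have compact support in $\mathcal N\subset\{|w|<3R\}$. Extend them by zero. The bounds in Steps 1 and 2 give (i).

The germs at $w$ depend only on the pieces that come within distance $7$ of $w$. The middle piece of an edge is determined by that edge. Any other such piece is determined by the edges at a vertex within distance $\ell+7<D/2$ of $w$. These edges also show whether that vertex is the end. The initial edge is known in advance. This gives (ii).

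The supports of $\alpha$ and $\beta$ are disjoint, so $p\nabla q-q\nabla p=\theta^2(\alpha^2-\beta^2)\nabla\sigma$. Therefore, on $\mathcal N$,
$$V=-\frac w\Phi+\nabla(\theta W)+3\theta^2(\alpha^2-\beta^2)\nabla\sigma .\tag{6}$$
As in [9], the field runs forward in the core of the tube, inward in a middle layer, and backward in an outer layer.

*Step 4: proof of* (iii). Let $|w-(2R,a)|>8$. If $w\notin\mathcal N$, then $|w|\ge6$ and $|V|=|w|/\Phi\ge1/2$. So assume $w\in\mathcal N$. Its foot is at distance more than $2$ from $(2R,a)$.

If the foot is a point $se_0$ of the straight part of the initial edge, then $w=se_0+\nu$, and $\nabla\theta,\nabla\sigma$ are parallel to $e_0$. Since $W'\le0$, the component of (6) orthogonal to $e_0$ gives
$$|V|\ge\rho/\Phi .\tag{7}$$

Suppose first that the foot is $se_0$ with $s\le-2$. If $s\le-3$ or $\rho\le2$, then $\theta\beta=0$. As $\theta'W\ge0$, we get $\langle V,e_0\rangle\ge|s|/\Phi$. Together with the orthogonal component, this gives $|V|\ge|w|/\Phi\ge1/2$. If instead $-3<s\le-2$ and $\rho>2$, then (7) gives $|V|\ge2/\sqrt{14}>1/2$.

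For every other foot, $\theta=1$ near $w$. There are three cases.

*Case 1: $\rho\le1$ or $3\le\rho\le4$.* Here $|\alpha^2-\beta^2|=1$. By (5) and (6), $|\langle V,e\rangle|\ge3\cdot\frac23-1=1$.

*Case 2: $1\le\rho\le3$.* Here $\langle V,\nabla\rho\rangle\le1+W'\le-1$.

*Case 3: $4\le\rho<6$.* If the foot is $se_0$ with $|s|\le4$, then (7) gives $|V|\ge4/\sqrt{33}>1/2$. Otherwise we use $V=-w/\Phi-3\beta^2\nabla\sigma$. By (4) and (5), this implies $-\langle V,e_0\rangle\ge w_0/\Phi$. If the foot is $se_0$ with $s>4$, then $w_0/\Phi\ge4/\sqrt{53}>1/2$. For all remaining feet,
$$w_0\ge2R-\ell-6\ge1.8R,\qquad|w'|\le R+6\le1.1R,$$
and again $w_0/\Phi>1/2$. □

## 4 Applications to quasi-saddle point problems

We use the following notation in this section and the next. Let $m\ge5$, $k=m-2$ and $R\ge40D$. Given a track in $R\,\mathbb B^k$, take $p,P,Q,V$ from Theorem 3.3. For $y=(t,z)\in Y$, put
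$$r=\frac1{6R},\qquad\tau=\frac tr,\qquad w=\frac zr .$$
Let $\zeta=\arctan$ and define
$$\psi=P(w)-\Phi(w)+\zeta(\tau)Q(w),\qquad b=\zeta(\tau)-p(w).$$
Then $|b|\le3$, $0<\zeta'\le1$, and
$$\nabla_w\psi=V+b\,\nabla Q,\qquad\tau b>0\ \text{ whenever }|\tau|\ge2 .\tag{8}$$

Fix the absolute constants $M=K+2$ and $N=4K(2K+3)$. Fix also an absolute constant $\varepsilon>0$ with
$$\sqrt{2\varepsilon}+3KN\varepsilon<1/4 .\tag{9}$$
Our three families of payoffs are
$$\begin{aligned}
g_1&=\mu r^2\,[\psi+M\tau+(x-t)b],\\
g_2&=\mu r^2\,[r\psi+Mt+N(x-t)b],\\
g_3&=\mu r^2\,[\psi+N\zeta((x-t)/r)\,b].
\end{aligned}$$

Each differentiation in $(x,t,z)$ costs at most a factor $O(1/r)$, and $r\Phi(w)\le2$ and $r|\tau|\le1$ on $Y$. By Theorem 3.3(i), the functions $g_i/\mu$ and their first two derivatives are bounded by an absolute constant. We fix an absolute $\mu\in(0,1)$ such that each $g_i$ is normalized and $|\nabla g_i|\le1/2$.

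For $|z|>1/2$ the functions $p,P,Q$ vanish near $w$, so $\nabla_zg_i$ equals $-z$ times a number in $(0,1)$. Consequently,
$$z+\nabla_zg_i(x,y)\in\mathbb B^{m-1}\qquad\text{on }X\times Y.\tag{10}$$
By Theorem 3.3(ii), a query to $g_i$ can be answered with one track query.

**Lemma 4.1** *Let $g$ be $g_1$ or $g_2$, and let $T(x)=[-1,x]\times\mathbb B^{m-1}$. Suppose that $y\in T(x)$ and $G(x,y)\le\varepsilon\lambda^2$, where $\lambda>0$. Then*

(i) *$|\nabla_zg|\le\sqrt{2\varepsilon}\,\lambda$;*

(ii) *if $\partial_tg\ge\lambda$, then $x-t\le2\varepsilon\lambda$;*

(iii) *if $t\ge-1/2$, then $\partial_tg\ge-\lambda$.*

*Proof* For (i), use $v=(t,z+\nabla_zg)$ in (1). This point is feasible by (10). For (iii), use $v=(t+\min\{0,\partial_tg\},z)$. For (ii), use $v=(t+\Delta,z)$ with $\Delta=\min\{x-t,\lambda\}$. This gives $\lambda\Delta/2\le\varepsilon\lambda^2$. Thus $\Delta\le2\varepsilon\lambda<\lambda$, and so $\Delta=x-t$. □

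**Theorem 4.1** *There are absolute constants $c,C>0$ with the following property. Let $m\ge5$ and $0<\eta\le c$, and let*
$$S(x,y)=[-1,1],\qquad T(x)=\{(t,z)\in Y:t\le x\}.$$
*Consider the normalized $C^\infty$ payoffs $f=g$ that are affine in $x$ and $C\eta$-quasiconcave in $y$. Every randomized algorithm that finds an $\eta$-solution for these payoffs needs at least*
$$(c/\eta)^{(m-4)/4}$$
*queries. For fixed $m$ and $\eta\to0$ it needs $\Omega(\eta^{-(m-3)/2})$ queries. Both bounds hold even for payoffs that are uniformly within $C\eta/2$ of one known concave function of $y$.*

*Proof* Put $\lambda=\mu r$ and choose $R$ so that $\eta=\varepsilon\lambda^2$. Then $(R/(40D))^2=c/\eta$ with $c=\varepsilon\mu^2/(240D)^2$. In particular $R\ge40D$.

Take $f=g=g_1$, which is affine in $x$. It differs from the concave function $\mu r^2(M\tau-\Phi(w))$ by at most $\mu r^2(3K+6)$. This is at most $C\eta/2$ for an absolute constant $C$. Hence $g_1$ is $C\eta$-quasiconcave in $y$.

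Let $(x,y)$ be an $\eta$-solution. By (8),
$$\begin{aligned}
\partial_tg_1&=\lambda\,[\zeta'(\tau)Q+M+(x-t)\zeta'(\tau)-rb],\\
\nabla_zg_1&=\lambda\,[V+b\nabla Q-(x-t)\nabla p].
\end{aligned}$$
Since $t\le x$, we have $\partial_tg_1\ge\lambda(M-K-3r)\ge\lambda$. Lemma 4.1(ii) gives $0\le x-t\le2\varepsilon\lambda\le\varepsilon$.

The condition on $x$ reads $\mu r^2(xb+|b|)\le\eta$, so $xb+|b|\le\varepsilon$. If $|x|\ge1/2$, then $t$ has the sign of $x$ and $|\tau|\ge2$, so $xb\ge0$ by (8). Thus in all cases $xb+|b|\ge|b|/2$, and $|b|\le2\varepsilon$. By Lemma 4.1(i) and (9),
$$|V(w)|\le\sqrt{2\varepsilon}+3K\varepsilon<1/2 .$$

By Theorem 3.3(iii), $w'$ is within distance $8$ of the end of the track. So an algorithm for these payoffs solves $\mathrm{TP}(m-2,R)$ with the same number of queries. Lemma 2.1 gives both bounds. □

**Remark 4.1** The moving constraint is needed in Theorem 4.1. If $S\equiv X$, $T\equiv Y$ and $f=g$, then the prox-linear method (see [8]) uses $O(1/\eta)$ queries without any concavity. Indeed, put $\phi(y)=\min_xf(x,y)$. Queries at $(\pm1,y)$ determine the function
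$$(x,v)\mapsto f(x,y)+\langle\nabla_yf(x,y),v-y\rangle-\tfrac12|v-y|^2 ,$$
which is affine in $x$ and concave in $v$. A saddle point $(\bar x,\bar v)$ of this function satisfies $\phi(\bar v)\ge f(\bar x,y)+G(\bar x,y)$. So either $(\bar x,y)$ is an $\eta$-solution, or $\phi(\bar v)>\phi(y)+\eta$ and we continue from $\bar v$.

We next let the inequality constrain both players, as in the joint constraint model of [7]. Here we make no claim about approximate quasiconcavity.

**Theorem 4.2** *There is an absolute constant $c>0$ with the following property. Let $m\ge5$ and $0<\eta\le c$, and let*
$$S(x,y)=[t,1],\qquad T(x)=\{(t,z)\in Y:t\le x\}.$$
*Every randomized algorithm that finds an $\eta$-solution for all normalized $C^\infty$ payoffs $f=g$ affine in $x$ needs at least $(c/\eta)^{(m-4)/8}$ queries.*

*Proof* Put $\lambda=\mu r^2$ and choose $R$ so that $\eta=\varepsilon\lambda^2$. Then $(R/(40D))^4=c/\eta$ with $c=\varepsilon\mu^2/(240D)^4$. Take $f=g=g_2$, let $(x,y)$ be an $\eta$-solution, and put $\xi=(x-t)/r\ge0$. We have
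$$\begin{aligned}
\partial_tg_2&=\lambda\,[\zeta'(\tau)Q+M+N\xi\zeta'(\tau)-Nb],\\
\nabla_zg_2&=\lambda\,[V+b\nabla Q-N\xi\nabla p].
\end{aligned}$$
The condition on $x$ reads
$$Nb\,(x-u)\le\varepsilon\lambda\qquad\forall u\in[t,1].\tag{11}$$

If $Nb\le1$, then $\partial_tg_2\ge\lambda$, and Lemma 4.1(ii) gives $x-t\le2\varepsilon\lambda$. If $Nb>1$, the same bound follows from (11) with $u=t$. In both cases $\xi\le\varepsilon$.

If $b\le0$, then $\tau<2$ by (8), so $x\le1/2$. Now (11) with $u=1$ gives $|b|\le2\varepsilon$. If $b>0$, then $\tau>-2$, and Lemma 4.1(iii) gives $Nb\le K+M+1+N\varepsilon$. That is, $b\le1/(4K)+\varepsilon$. In both cases Lemma 4.1(i) and (9) yield
$$|V(w)|\le\sqrt{2\varepsilon}+\tfrac14+2K\varepsilon+KN\varepsilon<1/2 .$$
The conclusion follows from Theorem 3.3(iii) and Lemma 2.1(i). □

## 5 Applications to mathematical programs with equilibrium constraint and bilevel problems

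Let $F:X\times Y\to\mathbb R$ be a known affine function. As in [11, Corollaries 5.2 and 5.3], assume that for each $(x,y)$ there is $u\in S(x,y)$ with $F(u,y)\ge0$. Let $\varphi$ be a normalized lower-level objective. The bilevel problem of [11] minimizes an upper-level objective over the set
$$\mathcal K=\{(x,y):x\in S(x,y),\ y\in T(x),\ F(x,y)\ge0,\ \varphi(x,y)\le\varphi(x,v)\ \ \forall v\in T(x)\}.$$

Put $g=-\varphi$. Let $\mathcal K_\eta$ be the set obtained by replacing the last condition by $G(x,y)\le\eta$. Then $\mathcal K\subset\mathcal K_0\subset\mathcal K_\eta$. The set $\mathcal K_0$ is the feasible set of the mathematical program with the equilibrium constraint
$$\langle\nabla_y\varphi(x,y),v-y\rangle\ge0\qquad\forall v\in T(x).$$
We ask only for a point of $\mathcal K_\eta$, so the upper-level objective plays no role.

**Theorem 5.1** *There are absolute constants $c,C>0$ such that the following hold.*

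(i) *If $T$ is $1$-Lipschitz and $-\varphi$ is $\delta$-quasiconcave in $y$ with $\delta<\eta$, then a point of $\mathcal K_\eta$ can be found with at most $C(\eta-\delta)^{-3}$ queries.*

(ii) *Let $m\ge5$, $0<\eta\le c$, $S(x,y)=\{t\}$, $T\equiv Y$ and $F=0$. Consider the normalized $C^\infty$ functions $\varphi$ such that $-\varphi$ is $C\eta$-quasiconcave in $y$. Every randomized algorithm that finds a point of $\mathcal K_\eta$ for these functions needs at least $(c/\eta)^{(m-4)/4}$ queries. For fixed $m$ and $\eta\to0$ it needs $\Omega(\eta^{-(m-3)/2})$ queries.*

*Proof* (i) The map $S'(x,y)=\{u\in S(x,y):F(u,y)\ge0\}$ has closed graph and nonempty convex values. Run the algorithm of Theorem 3.1 with $n=1$, $f=0$ and $S'$ in place of $S$. Then $\tilde L=0$, so upper semicontinuity of $S'$ suffices in Theorem 2.1.

(ii) Put $\lambda=\mu r$ and choose $R$ as in Theorem 4.1, so that $\eta=\varepsilon\lambda^2$. Take $\varphi=-g_3$. The function $g_3$ differs from the concave function $-\mu r^2\Phi(w)$ by at most $\mu r^2(3K+5N)$. So it is $C\eta$-quasiconcave in $y$ for an absolute constant $C$.

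Let $(x,y)\in\mathcal K_\eta$. Then $x=t$, and therefore
$$\partial_tg_3=\lambda\,[\zeta'(\tau)Q-Nb],\qquad\nabla_zg_3=\lambda\,[V+b\nabla Q].$$
If $|t|>1/2$, then $|\zeta(\tau)|>3/2$. Hence $b$ has the sign of $t$ and $|b|>1/2$. Since $N>2K$, the derivative $\partial_tg_3$ then has the opposite sign. Together with (10) and $|\nabla g_3|\le1/2$, this shows that $y+\nabla_yg_3\in Y$ for every value of $t$.

Consequently $G(x,y)=\frac12|\nabla_yg_3|^2$, and $|\nabla_yg_3|\le\sqrt{2\varepsilon}\,\lambda$. The $t$-component gives $N|b|\le K+1$. The $z$-component then gives
$$|V(w)|\le\sqrt{2\varepsilon}+K(K+1)/N<1/2 .$$
Theorem 3.3(iii) and Lemma 2.1 complete the proof. □

**Remark 5.1** For one scalar variable, Theorems 3.1, 4.1 and 5.1 locate the transition between $\delta=\eta$ and $\delta=C\eta$. We have not determined the best constant. For $n>1$, we do not know whether the factor $\lceil\log_2(n+1)\rceil$ in Theorem 3.1 is necessary.
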